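\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathrm E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}

\title{\bf Optimal Rates and Signal Thresholds in Sparse-Group Factor Analysis for High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent factors are easier to interpret when their loadings vanish on whole groups of series and on some series within the remaining groups. \citet{WL} proposed such a model and gave a convergence rate and a selection result for it. Their rate grows polynomially with the dimension $p$ and does not reflect the groups. We construct a polynomial-time estimator of the non-orthogonal loading matrix whose error is at most logarithmic in $p$. It recovers the zero pattern under a signal condition that is weaker by a factor of order at least $\sqrt m$ in the sparse regime, where $m$ is the number of nonzero loadings, and its error is then free of $p$. Lower bounds, valid already for one factor, show that the rates and both signal conditions are optimal up to constants at every level of cross-sectional dependence in the noise. In particular, the benefit of grouping for estimation disappears once the spectral norm of the noise covariance may reach the number of nonzero loadings per active group.
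\end{abstract}

\section{Introduction}

Large panels of economic and financial time series are often summarized by a few common factors. In the approach of \citet{LYB} and \citet{LY}, the factors carry all serial dependence, and the noise is white but may be strongly correlated across series. Only the column space of the loading matrix is identified. \citet{LW} select the sparsest basis of this space, without requiring orthogonality. \citet{WL} add known groups of series, such as industries or regions, which may differ from factor to factor.

For $n$ observations of $p$ series, $m$ nonzero loadings and factor strength $m^{1-\delta}$, Theorem 1 of \citet{WL} gives a local minimizer of a penalized criterion with error of order
\begin{equation}\label{tau}
\tau=\begin{cases}
\max(m^{2\delta-2}p^2n^{-1/2},\,m^\delta)\sqrt{\log p/n},&m=o(p),\\
p^\delta n^{-1/2},&m\asymp p.
\end{cases}
\end{equation}
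Both this rate and the recovery of the zeros require every nonzero loading to be much larger than $\tau$. The smallest standardized loading is $O(m^{-1/2})$, so the requirement forces $p=o(n^2)$. The rate is also the same as that of \citet{LW}, who use no groups. It is thus natural to ask what the optimal rate is and when groups improve it.

Several other studies are related. \citet{WDZ} estimate sparse orthogonal loadings from autocovariances. \citet{QWYZ} and \citet{ZC} improve autocovariance estimators of loading spaces without sparsity. \citet{CCOX} obtain oracle inference for a sparse oblique rotation, assuming a minimum signal and sufficiently many rows that load on one factor only. None of these treats sparse groups. For sparse-group regression and location models with independent or isotropic noise, minimax rates are given by \citet{CZZ}, \citet{LZY} and \citet{ZLLY}, and necessary and sufficient signal conditions by \citet{LLZY}. Our complexity term reduces to the regression one when the noise covariance has bounded norm. \citet{KG} study the effect of equicorrelation on sparse mean estimation.

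This paper has three contributions. (1) We obtain a rate for the loading matrix that has no polynomial term in $p$, allows arbitrarily small nonzero loadings, and quantifies how groups interact with cross-sectional dependence. (2) We give individual and group signal conditions for exact recovery. Under them the error is $O_p(m^\delta n^{-1/2})$ for any dependence and $O_p(m^{\delta/2}n^{-1/2})$ for weak dependence, provided $\log p=o(nm^{-2\delta})$. (3) We prove matching lower bounds for both rates and both signal conditions. The upper bounds concern the output of a new algorithm that needs no starting value. They use an identification condition different from that of \citet{WL}, and we show that some such change is unavoidable.

Section \ref{sec:model} describes the model and Section \ref{sec:est} the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. The proofs and lemmas are in the appendices.

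\section{Model}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $Z$, $\cM(Z)$ is its column space, $\sigma_r(Z)$ its $r$-th singular value, $\|Z\|_{\max}$ its largest absolute entry, $Z_j$ its $j$-th row and $Z_G$ the rows indexed by $G$. The $k$-th largest absolute entry of $v\in\mathbb R^p$ is $|v|_{(k)}$, with $|v|_{(p+1)}=0$. Positive constants $c,C$ may change from line to line. Limits are taken as $n,p\to\infty$.

We observe
\[
x_t=Af_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,
\]
where the number $r$ of factors is fixed and known. As in \citet{LW}, $A=(a_1,\dots,a_r)$ is a sparsest basis of the loading space, and the supports $\cV_i$ of its columns have sizes $m_1<\dots<m_r$. Put $\cV=\bigcup_i\cV_i$ and let $m\ge\sum_im_i$. Condition (A3) below implies $m_i\asymp m$. The target is $Q=(q_1,\dots,q_r)$, where
\begin{equation}\label{norm}
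q_i=a_i/\|P_ia_i\|
\end{equation}
and $P_i$ projects onto the orthogonal complement of $a_1,\dots,a_{i-1}$. We write $q_{ij}$ for the $j$-th entry of $q_i$, $\bar q_i=q_i/\|q_i\|$, and $b_1=\min_i\min_{j\in\cV_i}|q_{ij}|$. Signs of columns are not identified, so all errors are minimized over them.

Factor $i$ has a known partition $\cG_i$ of the series into $J_i$ groups, the largest of size $d_i$. A group $G\in\cG_i$ is \emph{active} if $s_{iG}=|G\cap\cV_i|>0$. At most $g_i\le\min(J_i,m)$ groups are active.

The factor strength is $\kappa^2=m^{1-\delta}$ with $\delta\in[0,1]$. A number $\omega\in[1,p]$, defined in (A2), measures cross-sectional dependence. For Gaussian noise it bounds the spectral norm of the covariance matrix. Set
\[
\bar\omega=\min(\omega,m),\qquad
\nu^2=\frac{\kappa^2+\bar\omega}{n\kappa^4},\qquad
\zeta=m^\delta\sqrt{\frac{\log p}{n}}.
\]
We will see that $\nu$ is the noise level of a single standardized loading. Since $\kappa^2\le m$ and $\bar\omega\le m$,
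\begin{equation}\label{nu}
\nu\ge(mn)^{-1/2},\qquad m\nu^2\log p\le2\zeta^2 .
\end{equation}

\section{Estimation}\label{sec:est}

Section \ref{sec:space} constructs a noisy basis of the loading space, and Section \ref{sec:rot} rotates and thresholds it. Throughout, $K$ is a large constant and $\lambda_0=K\nu\sqrt{\log p}$. If a step is undefined, its output is arbitrary.

\subsection{A basis with small entrywise error}\label{sec:space}

Fix a number of lags $h_0$ and let $\Sigma_x(h)=(n-h)^{-1}\sum_{t\le n-h}\E x_tx_{t+h}^\top$. The standard method takes eigenvectors of the sample version of
\[
M=\sum_{h=1}^{h_0}\Sigma_x(h)\Sigma_x(h)^\top .
\]
This product accumulates noise from all $p$ series. To avoid that, we use part of the sample to build $r$ instruments from the relevant series only. The construction combines entrywise thresholding \citep{BL} with a reduction to regression in the spirit of \citet{CMW}.

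Assign each time point to $T_1$ or $T_2$ by an independent fair coin, and let $I_k=\{t:t,\dots,t+h_0\in T_k\}$. Put
\[
\tilde x_t=(x_{t+1}^\top,\dots,x_{t+h_0}^\top)^\top,\qquad
\hat\Sigma_k=\frac1n\sum_{t\in I_k}x_t\tilde x_t^\top .
\]

\begin{enumerate}
\item Obtain $\check\Sigma$ from $\hat\Sigma_1$ by setting to zero the entries of absolute value at most $K\sqrt{\log p/n}$. Let $R$ index the nonzero rows of $\check\Sigma$, and let $W$ contain its $r$ leading right singular vectors.
\item Set $Y=\hat\Sigma_2W$ and $U=Y(Y_R^\top Y_R)^{-1/2}$.
\end{enumerate}

\subsection{Rotation and sparse-group thresholding}\label{sec:rot}

Let $c_0>0$ be a constant with $\|P_i\bar q_i\|\ge2c_0$ for all $i$. Any $c_0\le\sigma_r(A)/(2\|A\|)$ qualifies. Let $\mathcal N$ be an $n^{-1/2}$-net of the unit sphere of $\mathbb R^r$. For $i=1,\dots,r$, perform the following steps.

\begin{enumerate}\setcounter{enumi}{2}
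\item Let $\tilde w_i$ minimize $\#\{j:|U_jw|>\lambda_0\}$ over those $w\in\mathcal N$ whose distance from the span of $\tilde w_1,\dots,\tilde w_{i-1}$ is at least $c_0$.
\item With $Z_i=\{j\in R:|U_j\tilde w_i|\le K\lambda_0\}$, solve
\[
\hat w_i\in\arg\min\Big\{\sum_{j\in Z_i}|U_jw|:\ \tilde w_i^\top w=1\Big\},
\]
and put $z_i=U\hat w_i$.
\item Put $z'_{ij}=z_{ij}\one\{|z_{ij}|>\lambda_{1i}\}$. For $G\in\cG_i$, set
\[
\hat\theta_{i,G}=z'_{i,G}\,\one\big\{\|z'_{i,G}\|>\lambda_{2i}\ \text{ or }\ \|z_{i,G}\|_\infty>\lambda_0\big\}.
\]
\end{enumerate}
Finally, $\hat Q$ is obtained by applying the normalization \eqref{norm} to $(\hat\theta_1,\dots,\hat\theta_r)$, and $\hat\cV_i$ is the support of $\hat q_i$.

The net needs $O(n^{(r-1)/2})$ points, so the running time is polynomial in $n$ and $p$. Step 4 is a linear program of the kind used by \citet{SWW} to find sparse vectors in a subspace. Apart from the clause involving $\lambda_0$, Step 5 is the double sparse thresholding operator of \citet{ZLLY}.

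\section{Theoretical properties}\label{sec:theory}

We use the following conditions.

\begin{itemize}
\item[\bf(A1)] For some $\gamma>2$, the process $f_t$ is $\alpha$-mixing with $\sum_t\alpha(t)^{1-2/\gamma}\le C$, and $\E\|f_t\|^{2\gamma}\le C$.

\item[\bf(A2)] Conditionally on the factor path $f$, the $\varepsilon_t$ are independent and
\[
\E\{\exp(u^\top\varepsilon_t)\mid f\}\le\exp(u^\top\Gamma_tu/2)\quad\text{for all }u\in\mathbb R^p,
\]
where $\Gamma_t$ is positive semidefinite, has diagonal entries at most $1$, and satisfies $\|\Gamma_t\|\le\omega$.

\item[\bf(A3)] $c\kappa\le\sigma_r(A)\le\|A\|\le C\kappa$ and $\sigma_r(M)\ge c\kappa^4$. An orthonormal basis $S$ of $\cM(A)$ satisfies $\max_j\|S_j\|\le Cm^{-1/2}$.

\item[\bf(A4)] There is a sequence $\beta$ with $\beta/(\nu\sqrt{\log p})\to\infty$ such that, for each $i$:
\begin{itemize}
\item[(a)] every unit vector $v\in\cM(Q)$ with $\|P_iv\|\ge c_0/2$ satisfies
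\[
|v|_{(m_i+1)}\ge\min\{\beta,\ cm^{-1/2}\dist(v,\cM(q_i))\};
\]
\item[(b)] with $\cW_i=\{j:0<|q_{ij}|\le\beta\}$, every $v\in\cM(Q)$ orthogonal to $q_i$ satisfies
\[
\|v_{\cV_i^c}\|_1-\|v_{\cW_i}\|_1\ge c\sqrt m\,\|v\|.
\]
\end{itemize}
\end{itemize}

Condition (A1) is (C1)--(C2) of \citet{WL}. We do not need sub-Gaussian factors. Condition (A2) is our form of their (C3) and (C6). It is conditional on the factors, which is stronger than their zero correlation requirement. After rescaling the data, it covers uniformly sub-Gaussian vectors, with $\omega=1$, and all Gaussian noise with bounded covariance entries, with $\omega\le p$. Condition (A3) contains their (C4) and (C8). It replaces the distinct eigenvalues in their (C5) by a lower bound of the natural order.

Condition (A4) replaces their (C7). Part (a) says that $q_i$ is, stably, the only $m_i$-sparse direction away from the earlier columns. When $b_1>\beta$, the set $\cW_i$ is empty and, by (A3), part (b) is equivalent to $\|v_{\cV_i^c}\|\ge c\|v\|$. This is the analogue of (C7) with all other columns in place of the earlier ones. Section \ref{sec:ex2} shows that (C7) alone is insufficient for any estimator.

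\begin{remark}
Condition (A4) holds in each of the following cases.

(i) $r=1$. Both parts are then trivial.

(ii) The supports are disjoint and $b_1/(\nu\sqrt{\log p})\to\infty$. Take $\beta=c_0b_1/(2\sqrt r)$. In (a), write $v=\sum_kt_kq_k$. Then $|t_k|\ge c_0/(2\sqrt r)$ for some $k\ge i$, which gives $m_k$ entries of size at least $\beta$. This suffices if $k>i$. If $k=i$, use also the largest entry outside $\cV_i$, which is at least $m^{-1/2}\dist(v,\cM(q_i))$. In (b), $v$ vanishes on $\cV_i$ and $\|v\|_1\ge\|v\|^2/\|v\|_\infty$.

(iii) Up to scale and zero rows, $A$ consists of copies of a fixed matrix with arbitrarily overlapping supports, and the multiples of $q_i$ are the only $m_i$-sparse vectors of $\cM(Q)$ outside the span of the earlier columns. Then only multiples of $q_i$ are supported in $\cV_i$. With $\beta=b_1/2$, this gives (b), and it gives (a) near $\pm\bar q_i$. Compactness gives (a) elsewhere.
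\end{remark}

Define
\[
s_i=m/g_i,\qquad L_{1i}=\log(e+d_i/s_i),\qquad L_{2i}=\log(eJ_i/g_i),
\]
\[
\Delta_i=mL_{1i}+g_i\min(\omega,s_i)L_{2i}.
\]
In the next two theorems, $K$ is any sufficiently large constant. The required size depends only on $r$, $h_0$ and the constants in the conditions.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A4) and $\zeta\to0$. Choose
\[
(\lambda_{1i},\lambda_{2i})=\begin{cases}
K\nu\,\big(\sqrt{L_{1i}},\ \sqrt{s_i+\omega L_{2i}}\big),&\omega<s_i,\\
K\nu\,\big(\sqrt{L_{1i}+L_{2i}},\ 0\big),&\omega\ge s_i.
\end{cases}
\]
Then
\[
\|\hat Q-Q\|^2=O_p\Big(\frac{m^{1-\delta}+\min(\omega,m)}{n\,m^{2-2\delta}}\ \max_i\Delta_i\Big)=O_p\big(\nu^2\max_i\Delta_i\big).
\]
\end{theorem}

Theorem \ref{thm:rate} places no lower bound on $b_1$. Since $\Delta_i\le Cm\log p$, the error is always $O_p(\zeta)$, so the term containing $p^2$ in \eqref{tau} is removed. The second term of $\Delta_i$ is the cost of locating the active groups, and dependence multiplies it by $\min(\omega,s_i)$.

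\begin{theorem}\label{thm:supp}
Assume (A1)--(A4) and $\zeta\to0$. Let $\min(g_id_i,p)\le D_i\le p$ with $D_i\to\infty$, and choose
$\lambda_{1i}=K\nu\sqrt{\log D_i}$ and $\lambda_{2i}=K\nu\sqrt{\omega\log p}$.
Suppose that, for every $i$ and a sufficiently large multiple $K'$ of $K$,
\begin{align}
|q_{ij}|&\ge K'\nu\sqrt{\log D_i}&&\text{for all }j\in\cV_i,\label{sig1}\\
\|q_{i,G}\|&\ge K'\nu\sqrt{\min(\omega,s_{iG})\log J_i}&&\text{for all active }G\in\cG_i.\label{sig2}
\end{align}
Then $P(\hat\cV_i=\cV_i\text{ for all }i)\to1$, and
\[
\|\hat Q-Q\|=O_p(\nu\sqrt m),\qquad \|\hat Q-Q\|_{\max}=O_p\big(\nu\sqrt{\log(em)}\big).
\]
\end{theorem}

With $D_i=p$, both signal conditions follow from $b_1\ge K'\nu\sqrt{\log p}$. \citet{WL} require $b_1/\tau\to\infty$, and for $m=o(p)$ we have $\tau\ge\nu\sqrt{m\log p/2}$ by \eqref{nu}. The gain is therefore a factor of order at least $\sqrt m$. Under their signal condition we obtain the following.

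\begin{corollary}\label{cor}
Assume (A1)--(A4) and $b_1/\tau\to\infty$. The estimator of Theorem \ref{thm:supp} with $D_i=p$ recovers every $\cV_i$ with probability tending to one, and
\[
\|\hat Q-Q\|=O_p\bigg(\sqrt{\frac{m^\delta+\min(\omega,m)\,m^{2\delta-1}}n}\bigg).
\]
This is $O_p(m^\delta n^{-1/2})$ for every $\omega$, and $O_p(m^{\delta/2}n^{-1/2})$ if $\omega\le m^{1-\delta}$.
\end{corollary}

\begin{remark}
Condition (A4) serves only to identify the columns. Suppose (A1)--(A3) hold, $\zeta\to0$ and $b_1/(\nu\sqrt{\log p})\to\infty$. By Lemmas \ref{lem:energy} and \ref{lem:basis}, keeping the rows of $U$ with norm above $\lambda_0$ recovers $\cV$ with probability tending to one, and it estimates $\cM(Q)$ at rate $\nu\sqrt m$.
\end{remark}

For the lower bounds take $r=h_0=1$ and $J$ groups of size $d$. Let $m=gs$ for integers $4\le g\le J$ and $2\le s\le d$, and write $\Delta$ for the corresponding $\Delta_1$. Let $\mathcal P$ be the class of models with the following properties:
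\begin{itemize}
\item $f_t=(\epsilon_t+\epsilon_{t-1})/\sqrt2$, with independent standard normal $\epsilon_t$;
\item the noise is i.i.d.\ $N(0,\Gamma)$, independent of $f$, with $\max_j\Gamma_{jj}\le1$ and $\|\Gamma\|\le\omega$;
\item $\kappa\le\|a\|\le2\kappa$, $\|q\|_\infty\le5m^{-1/2}$, and $q$ has at most $m$ nonzero entries in at most $g$ groups.
\end{itemize}
These models satisfy (A1)--(A4) with fixed constants.

\begin{theorem}\label{thm:low}
Suppose $m\to\infty$ and $\zeta\to0$. There is an absolute constant $c>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] $\inf_{\hat q}\sup_{\mathcal P}P(\|\hat q-q\|\ge c\nu\sqrt\Delta)\ge1/20$.
\item[(b)] The same bound, with $\nu\sqrt m$ in place of $\nu\sqrt\Delta$, holds on a subclass with a common support and $b_1\ge cm^{-1/2}$.
\item[(c)] There is a subclass with common active groups, $\|q_G\|^2\ge cs_G/m$ for all $G$, and $b_1\ge c\nu\sqrt{\log(gd)}$, on which every estimator of the support has maximal error probability at least $1/20$.
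\item[(d)] Let $1\le s_*\le\min(d,m/2)$ be an integer. There is a subclass in which one active group has $s_*$ equal nonzero loadings and norm at least $c\nu\sqrt{\min(\omega,s_*)\log J}$, and all other nonzero loadings are at least $cm^{-1/2}$. On it, every estimator of the set of active groups has maximal error probability at least $1/20$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:rate} and \ref{thm:supp} hold along every sequence of models satisfying their conditions, and hence uniformly. Parts (a) and (b) therefore show that their spectral norm rates are minimax. Part (c) shows that \eqref{sig1}, with $D_i=g_id_i$, has the optimal order even when \eqref{sig2} holds. Part (d) shows that \eqref{sig2} has the optimal order. The subclass in (d) satisfies \eqref{sig1} when $s_*\log(gd)=o(\min(\omega,s_*)\log J)$, which is the regime where \eqref{sig2} adds a requirement.

\begin{remark}
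For equal groups and $\omega\ge s$, we have $\Delta\asymp m\log(ep/m)$. Theorem \ref{thm:rate} attains this value with the trivial partition into one group. Thus, once $\omega$ reaches $s$, knowledge of the groups cannot improve the minimax rate.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1: groups and dependence}

Let $r=1$, $\delta=0$, $g=4$, $d=s=n$ and $\log J\asymp\sqrt n$. The bound \eqref{tau} diverges. By Theorems \ref{thm:rate} and \ref{thm:low}, the minimax rate is
\[
n^{-1/2}\ \text{ if }\omega\le\sqrt n,\qquad
\omega^{1/2}n^{-3/4}\ \text{ if }\sqrt n\le\omega\le n,\qquad
n^{-1/4}\ \text{ if }\omega\ge n .
\]
The first value is the rate for a known support. The last is the rate obtained without groups.

\subsection{Example 2: identification}\label{sec:ex2}

In both constructions below, $r=2$, $\delta=0$, the groups are singletons, the noise is $N(0,I)$, and the factors are two independent copies of the moving average above. The hypotheses of Theorem 1 of \citet{WL} hold, with $\tau=n^{-1/2}$, when $n=k^4$ and $k\to\infty$.

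First let $A$ have rows $(1,0)$, $(1,1)$ and $(0,1)$, repeated $k$, $k$ and $2k$ times. Both $(a_1,a_2)$ and $(a_1,a_2-a_1)$ are sparsest bases, with $m_1=2k<m_2=3k$. So strictly ordered sparsities do not identify $Q$.

Uniqueness is not sufficient either. Let $A$ have rows $(1,0)$, $(1,1)$ and $(0,1/k)$, repeated $2k$, $k$ and $3k$ times. Define $A'$ by changing the middle rows to $(1+\vartheta,1)$, where $\vartheta=k^{-3/2}$, and let $f'_t=(f_{t1},f_{t2}-\vartheta f_{t1})^\top$. The two models have unique sparsest bases with the same supports, and $b_1\asymp k^{-3/2}$ while $\tau=k^{-2}$.

The vectors $Af_t$ and $A'f'_t$ differ only in the last $3k$ rows, by $\vartheta f_{t1}/k$. Hence the Kullback--Leibler divergence between the two laws of the data is at most $3n\vartheta^2/(2k)=3/2$. However, $\|q_1-q_1'\|\asymp\sqrt k\,\tau$. By Le Cam's two-point bound, no estimator has error $O_p(\tau)$ under both models, even if it is given the supports. Thus (C7) must be supplemented to obtain even the rate \eqref{tau}.

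\section{Conclusion}\label{sec:con}

In the regime $m^{2\delta}\log p=o(n)$, we have determined the optimal rate and the optimal signal conditions for sparse-group loadings, and a polynomial-time estimator attains them. Cross-sectional dependence has two effects. It raises the noise level $\nu$ once it exceeds the factor strength, and it raises the cost of finding an active group. Our thresholds use the orders of $\nu$, $\omega$ and the sparsities, and the lower bounds are for one factor and equal groups. We have not studied data-driven tuning or finite-sample performance.

\appendix

\section{Proofs of the theorems}

The lemmas are stated and proved in Appendix \ref{app:lem}. In the upper bounds we work on the event $\Omega$ of Lemma \ref{lem:basis}. Constants $C,C_1,C_2$ do not depend on $K$, while $o(\cdot)$ and $O_p(\cdot)$ terms may.

Fix $i$ and drop this subscript, except from $\cV_i$. By Lemma \ref{lem:rot}, $z=\theta+e$ with $\theta=(1+o(1))\bar q_i$ and
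\begin{equation}\label{seq}
|e_j|\le C_1\nu\big(\xi_j^*+\bar\xi\,\one\{j\in\cV\}\big),\qquad \bar\xi=m^{-1}\sum_{j\in\cV}\xi_j^*.
\end{equation}
Lemma \ref{lem:energy}(i) and Lemma \ref{lem:basis} then give, for large $K$,
\begin{equation}\label{ebound}
\|e_\cV\|^2=O_p(m\nu^2),\qquad \|e\|_\infty\le\lambda_0/2 .
\end{equation}
The singular values of $(\theta_1,\dots,\theta_r)$ are bounded above and away from zero. The normalization \eqref{norm} maps this matrix to $Q$, and its scale factors are Lipschitz in a fixed neighbourhood. It therefore suffices to bound $\hat\theta-\theta$.

For a group $G$ define
\[
\Phi_G=2\sum_{j\in G\cap\cV}(e_j^2+\lambda_1^2),\qquad \Psi_G=\sum_{j\in G\setminus\cV}(z'_j)^2,
\]
so that $\|z'_G-\theta_G\|^2\le\Phi_G+\Psi_G$. Put $a=\lambda_1/(C_1\nu)$ and take $K\ge8C_1$. By \eqref{seq},
\[
\Psi_G\le C_1^2\nu^2\sum_{l\le r}\sum_{j\in G}(\xi_j^{(l)})^2\one\{|\xi_j^{(l)}|\ge a\}.
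\]
The two parts of Lemma \ref{lem:energy} yield
\begin{gather}
\E(\Psi_G\one_\Omega)\le C\nu^2|G|e^{-a^2/4},\label{mean}\\
P\big(\Omega,\ \Psi_G>C_2\nu^2(|G|e^{-a^2/64}+\omega t)\big)\le re^{-t},\qquad t>0.\label{tail}
\end{gather}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By \eqref{ebound}, $\sum_G\Phi_G=O_p(m\lambda_1^2)=O_p(\nu^2\Delta)$ for both choices of thresholds.

\textbf{Part 1: $\omega\ge s$.} Here $\hat\theta=z'$ and $a^2/4\ge L_1+L_2$. Since $p\le Jd$, we have $pe^{-L_1-L_2}\le m$. Thus \eqref{mean} gives $\sum_G\Psi_G=O_p(m\nu^2)$, which proves the claim.

\textbf{Part 2: $\omega<s$.} Now $a^2/64\ge L_1$, so $|G|e^{-a^2/64}\le s$. Whether an active group is kept or deleted, its squared error is at most $2(\Phi_G+\Psi_G)+2\lambda_2^2$. By \eqref{mean}, the sum of $\Psi_G$ over active groups is $O_p(gs\nu^2)$. Also $g\lambda_2^2\le K^2\nu^2\Delta$. So the active groups contribute $O_p(\nu^2\Delta)$.

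For an inactive group, $\|z_G\|_\infty\le\lambda_0$ by \eqref{ebound}. Its squared error is therefore at most
\[
(\Phi_G+\Psi_G)\one\{\Phi_G+\Psi_G>\lambda_2^2\}\le2\Phi_G+2\Psi_G\one\{\Psi_G>\lambda_2^2/2\},
\]
as one sees by considering which of $\Phi_G$ and $\Psi_G$ is larger. If $K^2\ge2C_2$, integrating \eqref{tail} from $t=L_2$ gives
\[
\E\big(\Psi_G\one\{\Psi_G>\lambda_2^2/2\}\one_\Omega\big)\le C\nu^2(s+\omega L_2)e^{-L_2}.
\]
The sum over at most $J$ groups is bounded by $C\nu^2g(s+\omega L_2)\le C\nu^2\Delta$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:supp}]
We have $D\ge d$ and $D\ge m_i\ge cm$. The union of $\cV$ and the active groups thus has at most $CD$ elements. By \eqref{seq} and Lemma \ref{lem:energy}(i), $|e_j|\le\lambda_1/2$ on this union with probability tending to one. Moreover $|G|e^{-a^2/64}\le1$. So \eqref{tail} with $t=2\log p$ shows that $\Psi_G\le\lambda_2^2$ for all $G$, with probability tending to one. We work on these events.

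If $G$ is inactive, $z'$ vanishes on $G\cap\cV$. Hence $\|z'_G\|^2=\Psi_G\le\lambda_2^2$ and $\|z_G\|_\infty\le\lambda_0$, and $G$ is deleted.

If $G$ is active, \eqref{sig1} gives $|\theta_j|>2\lambda_1$ on $G\cap\cV_i$. Hence $z'_G$ has support exactly $G\cap\cV_i$, and $\|z'_G\|\ge\|\theta_G\|/2$. Condition \eqref{sig1} also gives $\|q_{i,G}\|^2\ge K'^2\nu^2s_G\log d$. Averaging this with the square of \eqref{sig2} and using $p\le Jd$, we get
\[
\|q_{i,G}\|^2\ge\tfrac12K'^2\nu^2\min(\omega,s_G)\log p .
\]
If $s_G\ge\omega$, it follows that $\|z'_G\|>\lambda_2$. Otherwise $\|z_G\|_\infty\ge\|z'_G\|/\sqrt{s_G}>\lambda_0$. In both cases $G$ is kept.

Thus $\hat\cV_i=\cV_i$, and $\hat\theta-\theta$ equals $e$ on $\cV_i$ and zero elsewhere. Its Euclidean norm is $O_p(\nu\sqrt m)$ by \eqref{ebound}. Its largest entry is $O_p(\nu\sqrt{\log(em)})$ by \eqref{seq} and Lemma \ref{lem:energy}(i). The scale factors in \eqref{norm} have error $O_p(\nu\sqrt m)$, which adds $O_p(\nu)$ to each entry because $\|\theta\|_\infty\le Cm^{-1/2}$.
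\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $b_1\le Cm^{-1/2}$, we have $\sqrt m\,\tau\to0$. This implies $\zeta\to0$ in both cases of \eqref{tau}. By \eqref{nu}, $\tau\ge c\nu\sqrt{\log p}$ in both cases. Hence Theorem \ref{thm:supp} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We apply Lemma \ref{lem:low} to several layouts. Let $g',s',d',J'$ be $g,s,d,J$ rounded down to powers of two. The \emph{anchor} is the set of the first $s'/2$ coordinates in each of the first $g'/2$ groups. Its size is between $m/16$ and $m/4$. Let $q_0$ be the positive unit vector that is constant on the anchor and zero elsewhere.

For (a) and (b), let $k$ be the largest power of two not exceeding $\min(2\bar\omega,g's'/8)$. For large $m$ we have $k\ge2$ and $\bar\omega/32\le k\le2\bar\omega$. These layouts have $Nk\le m$, so that $N\bar\omega\le32m$.

\textbf{(a)} Take $d'/2$ coordinates outside the anchor in each of the first $g'/2$ groups. Divide them into $NB$ sets of size $k$, where $N=g's'/(8k)$ and $B=2d'/s'$. Let the $\phi_{lb}$ be the indicators of these sets. Lemma \ref{lem:low} gives a squared error of at least $c\nu^2mL_1$.

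Next put $k_1=\min(k,s'/2)$ and $k_2=k/k_1\le g'/4$. Divide $J'/2$ groups that miss the anchor into $NB$ bundles of $k_2$ groups, where $N=g'/(4k_2)$ and $B=2J'/g'$. Let $\phi_{lb}$ be the indicator of $k_1$ coordinates from each group of a bundle. Since $Nk=g'k_1/4\asymp g\min(\omega,s)$, the squared error is at least $c\nu^2g\min(\omega,s)L_2$.

In both layouts each loading vector has at most $m$ nonzero entries in at most $g$ groups. The larger of the two bounds proves (a).

\textbf{(b)} Divide the anchor into $2N$ sets of size $k$, with $N=g's'/(8k)$ and $B=2$. Let $\phi_{lb}$ equal $1$ on half of its set and $-1$ on the other half, so that it is orthogonal to $q_0$. Since $\mu=o(m^{-1/2})$, all loading vectors have the anchor as their support, and $b_1\ge cm^{-1/2}$. The squared error is at least $c\nu^2m$.

\textbf{(c)} Take $N=k=1$. Let the $\phi_{1b}$ be the $B=g'd'/4$ coordinate vectors of the coordinates used in the first layout of (a). The support determines $\pi$, and $\mu\asymp\nu\sqrt{\log(gd)}$. The anchor gives the bound on the group norms.

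\textbf{(d)} Take $N=1$, $B=J'/2$ and $k=\min(\omega,s_*)$. Choose $B$ groups that miss the anchor, and let $\phi_{1b}$ equal $\sqrt{k/s_*}$ on $s_*$ coordinates of the $b$-th one. The active groups determine $\pi$, and the additional group has norm of order $\mu\sqrt k\asymp\nu\sqrt{k\log J}$.
\end{proof}

\section{Lemmas}\label{app:lem}

The first lemma is the source of the factor $\omega$ in the group terms. The important point is that $\omega$ multiplies $t$ but not the term containing $|G|$. For Gaussian vectors, a bound of this type follows from the H\"older inequality of \citet{CDP}. We need it for martingale sums with a random variance proxy. The proof combines the variational argument of \citet{Cat} with random sparsification in the manner of Maurey.

\begin{lemma}\label{lem:energy}
Let $\xi\in\mathbb R^p$ be a random vector and $V$ a random positive semidefinite matrix with
$\E\exp(u^\top\xi-u^\top Vu/2)\le1$ for all $u$. Let $\Omega$ be an event on which $\max_jV_{jj}\le1$ and $\|V\|\le\omega$, where $\omega\ge1$. Then, for $t>0$:
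\begin{itemize}
\item[(i)] $P(\Omega,|\xi_j|>t)\le2e^{-t^2/2}$;
\item[(ii)] for every index set $G$ and every $a\ge8$,
\[
P\Big(\Omega,\ \sum_{j\in G}\xi_j^2\one\{|\xi_j|\ge a\}>64|G|e^{-a^2/64}+16\omega t\Big)\le e^{-t}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is Markov's inequality with $u$ equal to $\pm t$ times a coordinate vector.

For (ii), define weights on the integers by $\pi(0)=1$, $\pi(k)=e^{-k^2}/\omega$ for $|k|\ge a/8$, and $\pi(k)=0$ otherwise. Their sum is at most $1+4e^{-a^2/64}/\omega$. For integer vectors $u$ supported in $G$, put $\pi(u)=\prod_{j\in G}\pi(u_j)$, and let
\[
L=\sum_u\pi(u)\exp(u^\top\xi-u^\top Vu/2).
\]
Then $\E L\le\exp(4|G|e^{-a^2/64}/\omega)$. So with probability at least $1-e^{-t}$,
\begin{equation}\label{L}
\omega\log L\le4|G|e^{-a^2/64}+\omega t .
\end{equation}

Fix an outcome in $\Omega$. Set $k_j=\operatorname{sign}(\xi_j)\lfloor|\xi_j|/4\rfloor$ if $j\in G$ and $|\xi_j|\ge a$, and $k_j=0$ otherwise. In the first case $|\xi_j|/8\le|k_j|\le|\xi_j|/4$. Let $\varrho$ be the law of the vector $u$ obtained by keeping each $k_j$ independently with probability $1/\omega$ and replacing it by zero otherwise. Then $\E_\varrho u^\top\xi=k^\top\xi/\omega$, and
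\[
\E_\varrho u^\top Vu\le\frac{k^\top Vk}{\omega^2}+\frac{\sum_jk_j^2V_{jj}}\omega\le\frac{2\|k\|^2}\omega,\qquad
\E_\varrho\log\frac{\varrho(u)}{\pi(u)}\le\frac{\|k\|^2}\omega .
\]
The last bound holds because a coordinate with $k_j\ne0$ contributes $k_j^2/\omega+(1-1/\omega)\log(1-1/\omega)$, and the others contribute zero. Jensen's inequality now gives
\[
\omega\log L\ge k^\top\xi-2\|k\|^2\ge\frac1{16}\sum_{j\in G}\xi_j^2\one\{|\xi_j|\ge a\}.
\]
Together with \eqref{L}, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:basis}
Assume (A1)--(A3) and $\zeta\to0$, and let $K$ be large. There are an event $\Omega$ with $P(\Omega)\to1$ and vectors $\xi^{(1)},\dots,\xi^{(r)}$, each satisfying the hypotheses of Lemma \ref{lem:energy} with this $\Omega$, with the following property. Put $\xi_j^*=\max_l|\xi_j^{(l)}|$. On $\Omega$ we have $R\subset\cV$ and $U=U^0+E$, where
\begin{gather*}
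\cM(U^0)=\cM(Q),\qquad U^{0\top}U^0=I+o(1),\qquad \max_{j\notin R}\|U^0_j\|=o(m^{-1/2}),\\
\|E_j\|\le C\nu\xi_j^*,\qquad \max_j\xi_j^*\le C\sqrt{\log p}.
\end{gather*}
\end{lemma}

\begin{proof}
The event $\Omega$ is the intersection of the finitely many events below, each of probability tending to one. Define $\tilde f_t$ and $\tilde\varepsilon_t$ in the same way as $\tilde x_t$. Put
\[
\tilde A=I_{h_0}\otimes A,\qquad F_k=n^{-1}\sum_{t\in I_k}f_t\tilde f_t^\top,\qquad \Sigma_k^0=AF_k\tilde A^\top .
\]

\textbf{Part 1: the factors.} Given the coins, (A1) and Davydov's covariance inequality show that the entries of $F_k$ and the average $n^{-1}\sum_t\|f_t\|^2$ have variance $O(1/n)$. The indicators of $t\in I_k$, for $t\le n-h_0$, are $h_0$-dependent with mean $2^{-h_0-1}$. Hence $F_k=2^{-h_0-1}F+o_p(1)$, where $F=(\Sigma_f(1),\dots,\Sigma_f(h_0))$ and $\Sigma_f$ is defined like $\Sigma_x$. By (A2), $M=AF\tilde A^\top\tilde AF^\top A^\top$, so (A3) gives $\sigma_r(F)\ge c$. We may therefore assume
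\[
\sum_t\|f_t\|^2\le Cn,\qquad \sigma_r(F_1)\ge c,\qquad \|F_1-F_2\|=o(1).
\]

\textbf{Part 2: entrywise bounds.} Let $\cF$ be generated by the factors and the coins. List the points of $T_1$ in decreasing order, followed by those of $T_2$ in decreasing order. Suppose each scalar $w_t$ is determined by $\cF$ and the noise vectors listed before $t$. Successive conditioning in (A2) gives
\begin{equation}\label{mart}
\E\exp\Big(u^\top\sum_tw_t\varepsilon_t-\tfrac12\sum_tw_t^2\,u^\top\Gamma_tu\Big)\le1 .
\end{equation}
Write $\hat\Sigma_k-\Sigma_k^0=N_k'+N_k''$, where
\[
N_k'=n^{-1}\sum_{t\in I_k}Af_t\tilde\varepsilon_t^\top,\qquad N_k''=n^{-1}\sum_{t\in I_k}\varepsilon_t\tilde x_t^\top .
\]
Each entry of these matrices has the form $n^{-1}\sum_tw_t\varepsilon_{tj}$ with such weights. By (A3), $\max_j\|A_j\|\le C$. Since $\log p=o(n)$, Bernstein's inequality gives $\max_j\sum_t\varepsilon_{tj}^2\le Cn$ with probability tending to one. On that event $\sum_tw_t^2\le Cn$ for all entries. Then \eqref{mart} and a union bound give
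\begin{equation}\label{maxb}
\|N_k'\|_{\max}+\|N_k''\|_{\max}\le C\sqrt{\log p/n},\qquad k=1,2.
\end{equation}

\textbf{Part 3: the first sample.} For large $K$, \eqref{maxb} shows that $\check\Sigma$ is supported on the rows in $\cV$ and on the columns in the $h_0$ copies of $\cV$. In particular $R\subset\cV$, and
\[
\|\check\Sigma-\Sigma_1^0\|\le CKm\sqrt{\log p/n}=CK\zeta\kappa^2=o(\kappa^2).
\]
Therefore $\sigma_r(\check\Sigma W)=\sigma_r(\check\Sigma)\ge c\kappa^2$, and $W$ is supported on the copies of $\cV$. Since $\|\Sigma_1^0-\Sigma_2^0\|=o(\kappa^2)$, all $r$ singular values of $\Sigma_2^0W$ are of order $\kappa^2$.

If $j\notin R$, row $j$ of $\Sigma_1^0$ has at most $h_0m$ nonzero entries, each of size at most $2K\sqrt{\log p/n}$. Its norm is also at least $c\kappa^2\|S_j\|$. Hence
\begin{equation}\label{missed}
\max_{j\notin R}\|S_j\|\le CK\zeta m^{-1/2}.
\end{equation}

\textbf{Part 4: the second sample.} With $y_t=W^\top\tilde x_t$, we have the exact decomposition
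\[
Y=AH+\Xi,\qquad H=n^{-1}\sum_{t\in I_2}f_ty_t^\top,\qquad \Xi=n^{-1}\sum_{t\in I_2}\varepsilon_ty_t^\top .
\]
Here $AH=\Sigma_2^0W+N_2'W$. By \eqref{maxb} and the supports of $A$ and $W$, $\|N_2'W\|=o(\kappa^2)$. So the singular values of $AH$ are of order $\kappa^2$.

Each coordinate of $W^\top\tilde\varepsilon_t$ is a sum of $h_0$ terms $u^\top\varepsilon_{t+h}$, with $\|u\|\le1$ and $u$ supported in $\cV$. The restriction of $\Gamma_t$ to $\cV$ has trace at most $m$, so $u^\top\Gamma_tu\le\bar\omega$. Given $\cF$ and the first sample, the variables $u^\top\varepsilon_t$, $t\in T_2$, are thus independent with fourth moments at most $C\bar\omega^2$. Chebyshev's inequality and Part 1 give, with probability tending to one,
\[
\sum_{t\in I_2}\|y_t\|^2\le v_n:=Cn(\kappa^2+\bar\omega).
\]
Define
\[
\xi^{(l)}=v_n^{-1/2}\sum_{t\in I_2}y_{tl}\varepsilon_t,\qquad V^{(l)}=v_n^{-1}\sum_{t\in I_2}y_{tl}^2\Gamma_t .
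\]
By \eqref{mart}, these satisfy the hypotheses of Lemma \ref{lem:energy}. Part (i) of that lemma lets us add $\max_j\xi_j^*\le C\sqrt{\log p}$ to $\Omega$. Also $\|\Xi_j\|\le C\kappa^2\nu\xi_j^*$.

By \eqref{nu}, $\|\Xi_R\|=o(\kappa^2)$. By \eqref{missed}, $\|(AH)_{\cV\setminus R}\|=o(\kappa^2)$. Hence $Y_R^\top Y_R=(AH)^\top AH+o(\kappa^4)$. All claims follow with $U^0=AH(Y_R^\top Y_R)^{-1/2}$ and $E=\Xi(Y_R^\top Y_R)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:rot}
Assume (A1)--(A4) and $\zeta\to0$, and let $K$ and $n$ be large. On $\Omega$, after a choice of signs for the columns of $Q$, there are scalars $\alpha_i=1+o(1)$ such that $\theta_i=\alpha_i\bar q_i$ and $e=z_i-\theta_i$ satisfy \eqref{seq}.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basis}, (A3) and \eqref{nu},
\[
\max_j\|U_j^0\|\le Cm^{-1/2},\qquad \max_j\|E_j\|\le\lambda_0/2,\qquad \sqrt m\,\lambda_0\to0 .
\]
Let $w_i$ be the unit vector for which $U^0w_i$ is a positive multiple of $\bar q_i$. The smallest singular value of $(w_1,\dots,w_r)$ is bounded away from zero.

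\textbf{Part 1: Step 3.} We show by induction that, after choosing signs,
\begin{equation}\label{coarse}
\|\tilde w_i-w_i\|\le C\sqrt m\,\lambda_0 .
\end{equation}
Assume this for the earlier indices. The projections onto the spans of $(\tilde w_k)_{k<i}$ and $(w_k)_{k<i}$ then differ by $o(1)$. Since $\|P_i\bar q_i\|\ge2c_0$, the net point $w$ nearest to $w_i$ is feasible. For $j\notin\cV_i$, \eqref{nu} gives
\[
|U_jw|\le C(mn)^{-1/2}+\lambda_0/2\le\lambda_0 .
\]
So the minimum in Step 3 is at most $m_i$. Consequently $v=U^0\tilde w_i/\|U^0\tilde w_i\|$ satisfies $|v|_{(m_i+1)}\le2\lambda_0<\beta$. Feasibility of $\tilde w_i$ gives $\|P_iv\|\ge c_0/2$. By (A4)(a), $\dist(v,\cM(q_i))\le C\sqrt m\,\lambda_0$, which proves \eqref{coarse}.

\textbf{Part 2: Step 4.} By \eqref{coarse}, $\|U\tilde w_i-U^0w_i\|_\infty\le C\lambda_0$. For $K\ge C$, it follows that $Z_i$ is the disjoint union of $Z'=R\setminus\cV_i$ and a set $Z''\subset\cV_i$. On $Z''$ we have $|q_{ij}|\le CK\lambda_0\le\beta$, so $Z''\subset\cW_i$.

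The vector $w^*=w_i/(\tilde w_i^\top w_i)$ is feasible and has norm at most $2$. Put
\[
\theta_i=U^0w^*,\qquad w^\circ=\hat w_i-w^*,\qquad \eta=\sum_{j\in\cV}\|E_j\| .
\]
Then $\theta_i=(1+o(1))\bar q_i$, $\eta\le C\nu m\bar\xi$, and $\eta\le m\lambda_0=o(\sqrt m)$. Optimality of $\hat w_i$ and the triangle inequality give
\begin{equation}\label{lad}
\|U_{Z'}w^\circ\|_1-\|U_{Z''}w^\circ\|_1\le2\|U_{Z'}w^*\|_1=2\|E_{Z'}w^*\|_1\le4\eta .
\end{equation}
The left side of \eqref{lad} is at least
\[
\|U^0_{\cV_i^c}w^\circ\|_1-\|U^0_{\cW_i}w^\circ\|_1-\|U^0_{\cV\setminus R}w^\circ\|_1-\eta\|w^\circ\| .
\]
The last two terms are $o(\sqrt m)\|w^\circ\|$. Since $w^\circ$ is orthogonal to $\tilde w_i$, we can write $U^0w^\circ=v+t\bar q_i$, with $v\perp q_i$, $|t|=o(1)\|w^\circ\|$ and $\|v\|=(1+o(1))\|w^\circ\|$. By (A4)(b) and $\|\bar q_i\|_1\le\sqrt m$, the whole expression is at least $(c-o(1))\sqrt m\|w^\circ\|$.

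Thus $\|w^\circ\|\le C\nu\sqrt m\,\bar\xi=o(1)$. Finally $z_i-\theta_i=U^0w^\circ+E\hat w_i$, and $U^0$ vanishes outside $\cV$. This gives \eqref{seq}.
\end{proof}

The last lemma uses two features of the noise. It is perfectly correlated within blocks, so that a block carries no more information than one series. When $\bar\omega>\kappa^2$, its covariance also changes with the loading vector, in a way that cancels the first-order information at lag zero.

\begin{lemma}\label{lem:low}
Suppose $\zeta\to0$. Let $q_0$ be a unit vector with $\|q_0\|_\infty\le4m^{-1/2}$. Let $\phi_{lb}$, for $l\le N$ and $b\le B$, be vectors with disjoint supports, orthogonal to $q_0$, such that
\[
\|\phi_{lb}\|_\infty\le1,\qquad \|\phi_{lb}\|^2=k\in[1,2\bar\omega],\qquad N\bar\omega\le32m,\qquad 2\le B\le p .
\]
Put $\mu^2=c_1\nu^2\log B$ for a small absolute constant $c_1$. For $\pi\in\{1,\dots,B\}^N$, let
\[
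\theta_\pi=\mu\sum_l\phi_{l\pi_l},\qquad a_\pi=\kappa(q_0+\theta_\pi).
\]
For large $n$ there are models $P_\pi$ with loadings $a_\pi$ that satisfy all requirements of $\mathcal P$ other than those on the support. Every estimator of $\pi$ errs in at least $N/4$ coordinates with probability at least $1/20$ under some $P_\pi$. Likewise, every estimator of $q$ has squared error at least $Nk\mu^2/16$ with probability at least $1/20$ under some $P_\pi$.
\end{lemma}

\begin{proof}
By \eqref{nu}, $m\mu^2\to0$. Hence $\|\theta_\pi\|\to0$, $\kappa\|\theta_\pi\|_\infty\to0$ and $N\bar\omega\mu^2\to0$. The requirements on $\|a\|$ and $\|q\|_\infty$ follow.

\textbf{Part 1: the models.} If $\bar\omega\le\kappa^2$, set $\rho=\rho'=0$. Otherwise set $\rho=\sqrt{\bar\omega}/16$ and $\rho'=\kappa^2/\rho\le16\kappa$. With independent standard normal variables $\eta_t$ and $e_{t,lb}$, let
\[
\varepsilon_t=(\rho q_0-\rho'\theta_\pi)\eta_t+\tfrac12\sum_{l,b}e_{t,lb}\phi_{lb}.
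\]
The coordinate variances are at most $(1/4+o(1))^2+1/4\le1$. The covariance has norm at most $\bar\omega/256+o(\bar\omega)+k/4\le\omega$. Let $P_0$ be the same model with $\theta_\pi$ replaced by zero.

\textbf{Part 2: the divergence.} The data are equivalent to their coefficients along $q_0$ and the $\phi_{lb}$. As vectors indexed by time, these are
\[
u=\kappa f+\rho\eta,\qquad v_{lb}=\mu\one\{b=\pi_l\}\,y+e_{lb}/2,\qquad\text{where }y=\kappa f-\rho'\eta .
\]
The law of $u$ is the same under all the models. Given $u$, the vector $(2v_{lb})_{l,b}$ is standard normal under $P_0$. Under $P_\pi$ it is normal, and its mean has squared norm $4N\mu^2\|\E(y\mid u)\|^2$. Its covariance is the identity plus a matrix whose nonzero eigenvalues are those of $4N\mu^2\Cov(y\mid u)$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
\begin{equation}\label{kl}
\KL(P_\pi\|P_0)\le2N\mu^2\,\E\|\E(y\mid u)\|^2+4nN^2\mu^4\|\Cov(y\mid u)\|^2 .
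\end{equation}
If $\bar\omega\le\kappa^2$, then $y=u$, and the right side equals $2N\mu^2n\kappa^2\le4N\mu^2/\nu^2$.

Otherwise let $\Lambda=\Cov(f)$, so that $\|\Lambda-I\|\le1$. Because $\rho\rho'=\kappa^2$, we have $\Cov(y,u)=\kappa^2(\Lambda-I)$. Also $\Cov(u)\succeq\rho^2I$. Therefore
\[
\E\|\E(y\mid u)\|^2\le n\kappa^4/\rho^2,\qquad \|\Cov(y\mid u)\|\le2\kappa^2+\rho'^2\le258\kappa^2 .
\]
In this case $n\kappa^4\le2\bar\omega/\nu^2$, so \eqref{kl} is at most $CN\mu^2\nu^{-2}(1+N\bar\omega\mu^2)$.

In both cases $\KL(P_\pi\|P_0)\le Cc_1N\log B$. Put $x=N(\log B)/6$, and choose $c_1$ so that this bound is at most $x/20$.

\textbf{Part 3: testing.} Draw $\pi$ uniformly, and let $\mathcal E$ be the event that an estimator $\hat\pi$ errs in fewer than $N/4$ coordinates. If the data come from $P_0$, independently of $\pi$, the number of correct coordinates is binomial with parameters $N$ and $1/B$. The Bernoulli divergence between $3/4$ and $1/B$ exceeds $0.13$ for $B=2$, and it exceeds $\frac34\log B-0.57$ for $B\ge3$. In both cases it is at least $(\log B)/6$. By Chernoff's bound, $\mathcal E$ then has probability at most $e^{-x}$.

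Let $\bar P$ be the joint law when the data come from $P_\pi$. The Donsker--Varadhan inequality, applied to $x\one_{\mathcal E}$, gives
\[
x\bar P(\mathcal E)\le x/20+\log(2-e^{-x}).
\]
The ratio $\log(2-e^{-x})/x$ is decreasing, because its numerator is concave and vanishes at zero. It is below $0.9$ at $x=(\log2)/6$. Hence $\bar P(\mathcal E)\le0.95$, which is the first claim.

The vectors $q_\pi=a_\pi/\|a_\pi\|$ have positive inner products, so minimizing over signs does not change their distances. If $\pi$ and $\pi'$ differ in $h$ coordinates, then
\[
\|q_\pi-q_{\pi'}\|^2=\frac{2hk\mu^2}{1+Nk\mu^2}\ge hk\mu^2 .
\]
Given $\hat q$, let $\hat\pi$ index the nearest $q_\pi$ up to sign. The error of $\hat q$ is at least $\|q_{\hat\pi}-q_\pi\|/2$, and the second claim follows from the first.
\end{proof}

\end{document}
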